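\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tq}{\tilde q}
\newcommand{\tw}{\tilde w}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\epsb}{\boldsymbol{\varepsilon}}
\newcommand{\god}{\xrightarrow{d}}
\allowdisplaybreaks

\title{\bf When Do Incomplete Rows Help? Sharp Conditions for Deletion-Based Regression under Every Missing Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when available-case analysis (AC, or pairwise deletion) can estimate a regression coefficient more precisely than complete-case analysis (CC, or listwise deletion), with predictors missing completely at random. Xu, Chen and Li gave conditions for two nested missing patterns and elliptical data. We treat every pattern that contains complete cases, with arbitrary covariance and without ellipticity. Our main result is the exact infimum of the asymptotic AC variance given the collinearity of the predictor, the size of its effect and the signal in the other predictors. We also obtain, for each pattern, the sharp threshold on the multiple correlation beyond which AC cannot win, and we extend the comparison to linear combinations and to the whole coefficient vector. Finally, we allow a block of predictors to grow in proportion to the sample size. If this block is observed only on the complete cases, AC cannot win once its dimension reaches half their number. Otherwise AC can be inconsistent.
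\end{abstract}

\noindent{\it Keywords:} asymptotic relative efficiency; listwise deletion; many regressors; multicollinearity; pairwise deletion.

\section{INTRODUCTION}

An analyst who fits a linear regression to an incomplete data matrix has two options that require no further modeling. Complete-case analysis (CC) applies least squares to the fully observed rows. Available-case analysis (AC) estimates each covariance from all rows containing the two variables concerned, and then solves the normal equations. Both are consistent in fixed dimension when values are missing completely at random (MCAR). AC uses more of the data, yet it can have the larger variance. This article identifies the situations in which the additional rows can pay off.

Many other estimators are available; Little (1992) reviews the classical ones. Robins, Rotnitzky and Zhao (1994) developed the semiparametric efficiency theory. Loh and Wainwright (2012) and Wang et al.\ (2019) studied sparse regression with missing predictors, and Risebrow and Berrett (2026) found minimax rates under blockwise and unstructured patterns. These works concern other procedures and do not rank the two deletion methods.

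The ranking has a long history. Glasser (1964) recommended AC for two predictors whose correlation is below $0.58$. Haitovsky (1968) corrected Glasser's variance formula and found in simulations that CC was usually better, whereas the simulations of Kim and Curry (1977) favored AC. Van Praag, Dijkstra and Van Velzen (1985) derived the limit distribution of AC without normality. Recently Romero-Madro\~nal, Jim\'enez-Gamero and Milo\v{s}evi\'c (2026) obtained the limit theory of both methods for functions of $U$-statistics, and noted that the comparison remains problem specific.

The closest work is Xu, Chen and Li (2022), cited below as XCL. For elliptical data they compare the two estimators of a coefficient $\beta_1$ when $X_2,\dots,X_p$ are always missing together. In their pattern (a), $X_1$ is observed on a strict superset of the rows of the other predictors. There they compute the variance difference and derive explicit criteria for uncorrelated predictors, for $p=2$, and for an exchangeable covariance (their Propositions 3.1--3.3). In pattern (b) the inclusion is reversed, and they prove that CC is never worse (their Propositions 3.4--3.5). They leave open general patterns, non-elliptical data, several coefficients and modified versions of AC.

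We give results in all four directions. The main one, Proposition~\ref{p:main}, finds for every pattern the best possible lower bound on the AC variance in terms of three scalar features of the model. Proposition~\ref{p:thr} gives the sharp bound in terms of collinearity alone. Both come from viewing the normalized observation indicators as vectors in a Hilbert space, where the bounds become squared distances. The five propositions of XCL follow from our formulas, and Glasser's $0.58$ agrees with a limiting threshold $1/\sqrt3$. We also show that the comparison changes when the number of predictors is proportional to the sample size.

Section~\ref{s:back} sets out the assumptions and the known variance formulas. Section~\ref{s:comp} contains the comparison, Section~\ref{s:num} evaluates it in a standard example, and Section~\ref{s:disc} discusses its scope. Proofs are in the appendices.

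\section{BACKGROUND}\label{s:back}

\subsection{Model and Missing Pattern}

Let $X\in\R^p$, $p\ge2$, have nonsingular covariance $\Sigma=[\sigma_{jk}]$, and let
\[
Y=X^T\beta+\varepsilon,\qquad \E\varepsilon=0,\quad \E(X\varepsilon)=0,\quad \var(\varepsilon)=\sigma^2>0 .
\]
All variables have finite fourth moments. Both estimators are translation invariant, so we take $\E X=0$. A \emph{model} is a joint law of $(X,Y)$ of this kind. We write $\|W\|^2=\E W^2$ and $\overline W=W-\E W$ for a random variable $W$. The Euclidean norm is $|\cdot|$, and $\iota=(1,0,\dots,0)^T$.

Throughout we assume that, for some $\tau>0$,
\begin{equation}\tag{A}
\E(\varepsilon^2X_jX_k)=\tau\sigma^2\sigma_{jk},\qquad \E(\varepsilon X_jX_kX_l)=0\qquad\text{for all }j,k,l.
\end{equation}
This holds with $\tau=1$ for any distribution of $X$ if $\E(\varepsilon\mid X)=0$ and $\var(\varepsilon\mid X)=\sigma^2$.

Write $X_1=u+e$, where $u=\sum_{k\ge2}\gamma_kX_k$ is the linear projection of $X_1$ on the other predictors, and put $\nu=\|e\|$. Proposition~\ref{p:main} also uses the analogue of (A) for this regression:
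\begin{equation}\tag{B}
\E(e^2X_jX_k)=\tau\nu^2\sigma_{jk},\qquad \E(eX_jX_kX_l)=0\qquad\text{for all }j,k,l\ge2.
\end{equation}
These conditions allow $X_2,\dots,X_p$ to be skewed or discrete. They also cover the setting of XCL. Indeed, the fourth moments of an elliptical vector with kurtosis parameter $\kappa$ are $1+\kappa$ times the normal ones, so (A) and (B) hold with $\tau=1+\kappa$.

As in the comparison of XCL, the response is always observed. Let $R_j$ indicate that $X_j$ is observed. The vector $R$ is independent of $(X,Y)$, and its law is the \emph{missing pattern}. The sample consists of $n$ independent rows. Put
\[
q_j=\E R_j,\qquad q_{jk}=\E R_jR_k,\qquad \tq=\E (R_1\cdots R_p).
\]
Our only restriction on the pattern is $\tq>0$. The weights
\[
w_j=R_j/q_j,\qquad w_{jk}=R_jR_k/q_{jk},\qquad \tw=R_1\cdots R_p/\tq
\]
all have mean one, and $w_{jj}=w_j$.

\subsection{Asymptotic Variances}

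The AC estimator is $\hat\beta_{AC}=(S_x^{AC})^{-1}S_{xy}^{AC}$. Each entry of $S_x^{AC}$ and $S_{xy}^{AC}$ is a sample covariance computed, and centered, on the rows where both variables are observed, with the number of these rows as divisor. The CC estimator uses the complete rows for every entry.

For $c\ne0$, let $V_{AC}(c)$ and $V_{CC}(c)$ be the variances of the normal limits of $\sqrt n\,c^T(\hat\beta-\beta)$. We call a method \emph{better} if its variance is strictly smaller. The next statement rewrites the result of Van Praag et al.\ (1985) as a noise term plus a signal term. A similar split is used by Wang et al.\ (2019).

\begin{prop}\label{p:var}
(Proof in Appendix A.) Let $a=\Sigma^{-1}c$, and let $V_0(c)=\tau\sigma^2c^T\Sigma^{-1}c$ be the variance with no missing data. Then $V_{CC}(c)=V_0(c)/\tq$ and
\begin{equation}\label{e:var}
V_{AC}(c)=\tau\sigma^2\Big\|\sum_ja_jw_jX_j\Big\|^2+\|T\|^2,\qquad
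T=\sum_{j,k}a_j\beta_k(w_j-w_{jk})\overline{X_jX_k}.
\end{equation}
\end{prop}

\section{COMPARISON BETWEEN AC AND CC}\label{s:comp}

\subsection{An Individual Coefficient under a General Pattern}

We begin with $\beta_1$ and omit the argument $c=\iota$. Then $a=(1,-\gamma_2,\dots,-\gamma_p)^T/\nu^2$ and $V_0=\tau\sigma^2/\nu^2$. Define the \emph{gain} $g$ and the \emph{loss} $L$ by
\[
g=\frac1{\tq}-\frac1{q_1},\qquad L=\frac{V_{AC}}{V_0}-\frac1{q_1},\qquad\text{so that}\qquad V_{CC}-V_{AC}=V_0\,(g-L).
\]
We have $\nu^2\sum_ja_jw_jX_j=w_1e+U$ with $U=\sum_{k\ge2}\gamma_k(w_1-w_k)X_k$, and the two summands are orthogonal. Hence \eqref{e:var} gives
\begin{equation}\label{e:loss}
L=\|U\|^2/\nu^2+\|T\|^2/V_0 .
\end{equation}

The gain depends only on the pattern, while the loss involves $\Sigma$, $\beta$ and the fourth moments of $X$. We summarize the model by three numbers. Let $\rho$ be the multiple correlation of $X_1$ with the other predictors, let $h=\sum_{k\ge2}\beta_kX_k$, and put
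\[
x=\frac{\|u\|^2}{\nu^2}=\frac{\rho^2}{1-\rho^2},\qquad s=\frac{\|h\|^2}{\sigma^2},\qquad b=\frac{\beta_1\nu}{\sigma}.
\]
Thus $1+x$ is the variance inflation factor, $s$ is the signal-to-noise ratio of the other predictors, and $b$ is the standardized effect of $X_1$. For vectors $y,z$ indexed by $k=2,\dots,p$, define
\begin{align*}
F_b(y,z)&=\Big\|\sum_ky_k(w_1-w_k)\Big\|^2+\Big\|\sum_kz_k(w_1-w_{1k})-b\sum_ky_k(w_k-w_{1k})\Big\|^2,\\
\Pi(x,s,b)&=\min\Big\{F_b(y,z):\ \Big(\sum_ky_k\Big)^2=x,\ \Big(\sum_kz_k\Big)^2=s\Big\}.
\end{align*}
The function $\Pi$ depends only on the pattern. It is computed from two linearly constrained least-squares problems, one for each relative sign of the two sums. The following is our main result.

\begin{prop}\label{p:main}
(Proof in Appendix B.) Fix any missing pattern. Every model satisfying (A) and (B) has
\[
L\ge\Pi(x,s,b).
\]
For all $x>0$, $s>0$ and $b\in\R$, the infimum of $L$ over such models with these three values equals $\Pi(x,s,b)$. Consequently, AC is better in at least one of these models if and only if $\Pi(x,s,b)<g$.
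\end{prop}

If only the collinearity is known, condition (B) is unnecessary. Let
\[
\delta=\Pi(1,0,0)=\min\Big\{\Big\|w_1-\sum_{k\ge2}y_kw_k\Big\|^2:\ \sum_{k\ge2}y_k=1\Big\}.
\]
This is the squared distance from the weight of $X_1$ to the affine hull of the other weights.

\begin{prop}\label{p:thr}
(Proof in Appendix C.) Fix any missing pattern and $x\ge0$. The infimum of $L$ over models satisfying (A) with this $x$ is $\delta x$, and it is approached by normal models. Every pattern is of exactly one of the following types.
\begin{enumerate}
\item[(i)] $q_1=\tq$. Then CC is at least as good as AC in every model. The two tie if and only if $\gamma_k=0$ for all $k$ with $q_k>q_1$.
\item[(ii)] $q_1>\tq$, and $R_1$ is not almost surely equal to a linear combination of $R_2,\dots,R_p$. Then $\delta>0$, and CC is at least as good in every model with multiple correlation $\rho$ if and only if
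\[
\rho^2\ \ge\ \rho_*^2=\frac{g}{g+\delta}.
\]
It is better in all these models if $\rho^2>\rho_*^2$.
\item[(iii)] $q_1>\tq$, and $R_1$ is such a linear combination. Then for every $\rho<1$ there is a normal model in which AC is better.
\end{enumerate}
\end{prop}

One might try to rescue AC by replacing $S_x^{AC}$ with a ridge or shrinkage estimate, with its positive semidefinite projection, or even with the true $\Sigma$. No consistent replacement based on the predictors helps beyond the threshold.

\begin{prop}\label{p:gram}
(Proof in Appendix D.) Let $\check\beta=\hat\Sigma^{-1}S_{xy}^{AC}$, where $\hat\Sigma\to\Sigma$ in probability. Suppose the errors are independent of the collection formed by the predictors, the indicators and $\hat\Sigma$. Then for all $\beta$ and $t>0$,
\[
\limsup_{n\to\infty}\Pr\big(\sqrt n\,|\check\beta_1-\beta_1|\le t\big)\le\Pr(|Z|\le t),\qquad Z\sim N\big(0,\,V_0(1/q_1+\delta x)\big).
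\]
\end{prop}

\subsection{Special Missing Patterns}

The function $\Pi$ has a closed form for two common families of patterns.

\begin{prop}\label{p:special}
(Proof in Appendix E.) Use the conventions $1/0=\infty$, $1/\infty=0$ and $\min\emptyset=\infty$.
\begin{enumerate}
\item[(i)] Suppose the pattern is monotone, that is, the events $\{R_j=1\}$ are nested in some order. Put $t_j=1/q_j$ and
\[
d_-=\min\{t_1-t_k:k\ge2,\ t_k\le t_1\},\qquad d_+=\min\{t_k-t_1:t_k>t_1\}.
\]
If $d_-=\infty$, then $\Pi=d_+(x+s)$. Otherwise
\[
\Pi=x\left\{\frac1{(1+b^2)d_-}+\frac1{d_+}\right\}^{-1}.
\]
\item[(ii)] Suppose $R_1,\dots,R_p$ are independent. Put $o_j=1/q_j-1$ and $o_*=(\sum_{k\ge2}1/o_k)^{-1}$. Then
\[
\Pi=(1+b^2)\,o_1x+o_*\big\{x+s+o_1(\sqrt s-|b|\sqrt x)^2\big\}.
\]
\end{enumerate}
\end{prop}

\subsubsection{Monotone Patterns}

For a monotone pattern, $\Pi$ involves only the immediate neighbors of $X_1$ in the order of dropout. Pattern (b) of XCL has $q_1=\tq$. Proposition~\ref{p:thr} therefore contains their Propositions 3.4 and 3.5, and shows that $q_1=\tq$ is exactly the condition for CC to be never worse.

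In pattern (a) we have $d_+=\delta=g$ and $\Pi=g(x+s)$. So $\rho_*^2=1/2$, and under (B) AC can win only if $x+s<1$. Here $U=(w_1-\tw)u$, $\nu^2T=(w_1-\tw)\overline{X_1h}$ and $\|w_1-\tw\|^2=g$. Under (A) alone, \eqref{e:loss} shows that AC is better if and only if
\begin{equation}\label{e:a}
\var(X_1h)<\tau\sigma^2\sigma_{11}(1-2\rho^2).
\end{equation}
For uncorrelated elliptical predictors this reads $s<1$, which is XCL's Proposition 3.1. The hypotheses of their Propositions 3.2 and 3.3 are the inequality $\rho^2>1/2$, written out for two covariance structures.

\medskip\noindent\textbf{Remark:} Condition (B) cannot be dropped from Proposition~\ref{p:main}. In pattern (a) with $p=2$, take $X_1=\xi G$ and $X_2=\xi/G$. Here $\xi$ is a random sign and $G$ is an independent positive two-point variable with $\E G^2\,\E G^{-2}>2$. Then $\rho^2<1/2$ and $X_1h$ is constant. By \eqref{e:a}, AC is better however large $s$ is.

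\subsubsection{Independent Missingness}

Let the predictors be observed independently with a common probability $q<1$. Then $g=q^{-p}-q^{-1}$ and $\delta=(q^{-1}-1)p/(p-1)$. AC can win at collinearity $x$ if and only if
\begin{equation}\label{e:ind}
x<\Big(1-\frac1p\Big)\frac{q^{1-p}-1}{1-q}.
\end{equation}
For $p=2$ this gives $\rho_*^2=1/(1+2q)$. As $q\to1$, $\rho_*$ tends to $1/\sqrt3\approx0.577$, in agreement with Glasser's rule.

\subsection{Several Coefficients}

Now consider $c^T\beta$. Let $S=\{j:c_j\ne0\}$, choose any index set $A\supseteq S$, and put $a=\Sigma^{-1}c$. For a nonempty index set $B$, let $\mathcal H_B$ be the affine hull of $\{w_j:j\in B\}$. Define
\[
\omega=\min_{f\in\mathcal H_S}\|f\|^2,\qquad
\delta_A=\min_{f\in\mathcal H_A,\ f'\in\mathcal H_{A^c}}\|f-f'\|^2,\qquad
x_A=\frac{\|\sum_{k\notin A}a_kX_k\|^2}{\|a^TX\|^2}.
\]
Then $x_A/(1+x_A)$ is the squared multiple correlation of $\sum_{j\in A}a_jX_j$ with the predictors outside $A$. If $A^c$ is empty, we set $\delta_A=0$, and only $x_A=0$ is possible.

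\begin{prop}\label{p:contrast}
(Proof in Appendix C.) Fix the pattern, $c\ne0$, $A$ and a value $x_A\ge0$, with $x_A=0$ if $A^c$ is empty. Over models satisfying (A) with this value,
\[
\inf\ V_{AC}(c)/V_0(c)=\omega+\delta_Ax_A,
\]
and normal models approach the infimum. In particular, CC is at least as good for $c^T\beta$ in every model if and only if $q_j=\tq$ for all $j\in S$.
\end{prop}

The freedom in $A$ is useful for blockwise missing data. If $q_1>\tq$ and another predictor is always missing together with $X_1$, the pattern is of type (iii). Taking $A$ to be the block of $X_1$ gives the sharp condition $\delta_Ax_A\ge g$, which involves the collinearity between blocks.

We next ask when AC is better for all $c$ simultaneously. Let $K$ be the $p\times p$ matrix with entries $1/\tq-q_{jk}/(q_jq_k)$, and let $\circ$ denote the entrywise product. By \eqref{e:var},
\[
V_{CC}(c)-V_{AC}(c)=\tau\sigma^2a^T(\Sigma\circ K)a-\|T\|^2 .
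\]
For a fixed pattern and law of $X$, $\|T\|^2$ is at most a constant times $|a|^2|\beta|^2$. So if $\Sigma\circ K$ is positive definite, AC is better for every $c\ne0$ when $\beta$ lies in a neighborhood of zero. If it is not, there is a $c\neq0$ for which CC is at least as good at every $\beta$.

\begin{prop}\label{p:loewner}
(Proof in Appendix F.) Fix the pattern and $0<\lambda\le1$. The matrix $\Sigma\circ K$ is positive definite for every $\Sigma$ whose correlation matrix has all eigenvalues at least $\lambda$ if and only if
\[
K_\lambda=\lambda\diag(K)+(1-\lambda)K
\]
is positive definite. For independent missingness with a common $q<1$, this condition is $\lambda>(1+q^{-1}+\dots+q^{1-p})^{-1}$.
\end{prop}

\subsection{A Growing Number of Predictors}

XCL also consider large $p$, letting $p\to\infty$ after $n\to\infty$. The answer is different when the two grow together.

Keep a fixed number $p\ge1$ of predictors $X$, and add a block $H\in\R^d$ of predictors that share one indicator $R_H$. The law of $(R,R_H)$ is arbitrary and does not depend on $n$. Let $q_H=\E R_H$ and $q_{jH}=\E R_jR_H$. Now $\tq>0$ is the probability that $X$ and $H$ are both fully observed. Suppose that
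\[
X=\Gamma H+\eta,\qquad Y=X^T\beta+H^T\beta_H+\varepsilon,\qquad \frac d{n\tq}\to\alpha\in[0,1).
\]
Here $H,\eta,\varepsilon$ are independent and centered with finite fourth moments, $H$ has a density, and $\Lambda=\cov(\eta)$ is nonsingular. The vector $\beta$ and the law of $(\Gamma H,H^T\beta_H,\eta,\varepsilon)$ do not depend on $n$. No sparsity is assumed.

Both methods regress $Y$ on $(X,H)$. Let $V_0,g,L,\delta,x$ be the fixed-dimension quantities for $\beta_1$ in this regression. None of them depends on $n$.

\begin{prop}\label{p:high}
(Proof in Appendix G.) In this setting $\sqrt n(\hat\beta_{1,CC}-\beta_1)\god N(0,V^\alpha_{CC})$, where $V^\alpha_{CC}=V_0/\{\tq(1-\alpha)\}$.
\begin{enumerate}
\item[(i)] If $q_H=\tq$, then $\sqrt n(\hat\beta_{1,AC}-\beta_1)\god N(0,V^\alpha_{AC})$, where
\[
V^\alpha_{CC}-V^\alpha_{AC}=\frac{V_0}{(1-\alpha)^2}\big\{(1-2\alpha)g-L\big\}.
\]
AC is better in some such model with collinearity $x$ if and only if $\delta x<(1-2\alpha)g$. In particular, it is never better when $\alpha\ge1/2$.
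\item[(ii)] Let $q_H>\tq$ and $\alpha>0$. If $(X,H)$ is standard normal and $\beta_H=0$, then for each $j\le p$,
\[
\hat\beta_{j,AC}\to\beta_j\,\frac{1-\alpha\tq/q_H}{1-\alpha\tq/q_{jH}}\quad\text{in probability}.
\]
The factor exceeds one for at least one $j$.
\end{enumerate}
\end{prop}

The CC limit is the familiar one for least squares with many regressors; see, for example, Cattaneo, Jansson and Newey (2018). The new statements are (i) and (ii). In pattern (a), the threshold for $\rho^2$ falls from $1/2$ to $(1-2\alpha)/(2-2\alpha)$ when $\alpha\le1/2$. In pattern (b), AC can lose consistency as well as efficiency.

\subsection{Summary}

Table~\ref{t:sum} collects the conditions under which CC can be chosen with no loss of asymptotic precision relative to AC. Each is necessary and sufficient: when it fails, AC is better in some model consistent with the stated information.

\begin{table}[ht]
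\centering\small
\caption{Conditions for CC to be at least as good as AC in every compatible model.}\label{t:sum}
\begin{tabular}{llll}
\toprule
Pattern & Target & Information & Condition\\
\midrule
any & $\beta_1$ & $x>0$, $s>0$, $b$; (B) & $\Pi(x,s,b)\ge g$\\
any & $\beta_1$ & $x$ & $\delta x\ge g$\\
any & $c^T\beta$ & $x_A$ & $\omega+\delta_Ax_A\ge1/\tq$\\
any & $c^T\beta$ & none & $q_j=\tq$ whenever $c_j\ne0$\\
growing block, $q_H=\tq$ & $\beta_1$ & $x$, $\alpha$ & $\delta x\ge(1-2\alpha)g$\\
\bottomrule
\end{tabular}
\end{table}

\section{NUMERICAL ILLUSTRATION}\label{s:num}

We evaluate the formulas in the normal example that XCL took from Kim and Curry (1977). It has two predictors with unit variances and correlation $0.516$, coefficients $(0.310,0.279)$, and $\sigma^2=1$. Thus $x=0.3629$, $s=0.0778$ and $b=0.2655$. Table~\ref{t:num} shows the bound $\Pi$ and the exact loss $L$ from \eqref{e:loss}. We ran no new simulations. The last two columns are the simulated variances at $n=1000$ in XCL's Table 5, multiplied by $n$.

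\begin{table}[ht]
\centering\small
\caption{Gain, lower bound and loss for $\beta_1$.}\label{t:num}
\begin{tabular}{cccccccccc}
\toprule
$q_1$&$q_2$&$q_{12}$&$g$&$\Pi$&$L$&$V_{CC}$&$V_{AC}$&CC (sim.)&AC (sim.)\\
\midrule
0.9&0.9&0.81&0.1235&0.0923&0.1008&1.6826&1.6516&1.6820&1.6312\\
0.9&1&0.9&0&0.0432&0.0452&1.5143&1.5759&1.4952&1.5543\\
0.8&1&0.8&0&0.0971&0.1018&1.7036&1.8423&1.7037&1.8409\\
1&0.9&0.9&0.1111&0.0490&0.0552&1.5143&1.4382&1.4952&1.4313\\
1&0.8&0.8&0.2500&0.1102&0.1243&1.7036&1.5323&1.7037&1.5294\\
\bottomrule
\end{tabular}
\end{table}

The values of $V_{CC}$ and $V_{AC}$ agree with the theoretical values of XCL. In every row the bound accounts for at least $88\%$ of the loss.

The first row is the design of Kim and Curry. Its threshold is $\rho_*^2=0.357$, and the example has $\rho^2=0.266$, which leaves room for AC to win. At the same observation rate, \eqref{e:ind} gives $\rho_*^2=0.610$, $0.807$ and $0.934$ for $p=3$, $5$ and $10$. A rule calibrated on two predictors therefore does not carry over to larger regressions.

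\section{DISCUSSION}\label{s:disc}

Equation \eqref{e:loss} identifies two costs of using incomplete rows. The term $T$ arises because $S_x^{AC}$ and $S_{xy}^{AC}$ are computed on different rows, so their sampling errors no longer cancel. This is the mechanism described by Tarpey et al.\ (2014), which XCL suggested as an explanation of their findings. The term $U$ arises because the entries of $S_{xy}^{AC}$ are computed on different rows from one another. It is present even at $\beta=0$, it alone produces the correlation threshold, and by Proposition~\ref{p:gram} a better estimate of $\Sigma$ does not remove it.

All our comparisons are first-order asymptotic statements under MCAR and condition (A). The bound in Proposition~\ref{p:main} is valid for elliptical data, but the models that approach it have nearly binary predictors. A larger bound may therefore hold within the elliptical family. Propositions~\ref{p:thr} and~\ref{p:contrast} are already sharp for normal data. General heteroscedasticity, and several growing blocks with different indicators, remain open.

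\section*{Appendix A}

\textbf{Proof of Proposition~\ref{p:var}.} The number of rows used for entry $(j,k)$ is $nq_{jk}\{1+o_p(1)\}$, and the product of the two sample means is $O_p(1/n)$. Hence
\begin{equation}\label{e:lin}
s^{AC}_{jk}-\sigma_{jk}=\frac1n\sum_{i=1}^n\big(w_{jk}\overline{X_jX_k}\big)_i+o_p(n^{-1/2}),
\end{equation}
where the subscript $i$ denotes the value in row $i$. The same expansion holds for $s_{jy}^{AC}$, with summand $w_j\overline{X_jY}$. Now
\[
\hat\beta_{AC}-\beta=(S_x^{AC})^{-1}(S_{xy}^{AC}-S_x^{AC}\beta),\qquad \overline{X_jY}=X_j\varepsilon+\sum_k\beta_k\overline{X_jX_k}.
\]
So $c^T(\hat\beta_{AC}-\beta)$ is the sample mean of $\varepsilon\sum_ja_jw_jX_j+T$, up to $o_p(n^{-1/2})$. Condition on $R$. Since $\E(\varepsilon X_l\overline{X_jX_k})=0$, the two summands are orthogonal, and the first part of (A) gives \eqref{e:var}. For CC every weight is replaced by $\tw$. Then $T=0$ and $\|\tw\,a^TX\|^2=c^T\Sigma^{-1}c/\tq$. \qed

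\medskip
Appendices D and G use the following standard form of Lindeberg's theorem, obtained by passing to almost surely convergent subsequences.

\medskip\noindent\textbf{Conditional limit theorem.} Let $\varepsilon_1,\dots,\varepsilon_n$ be independent draws from a fixed law with mean zero and variance $\sigma^2$, independent of a $\sigma$-field $\mathcal G_n$. Let $\ell_1,\dots,\ell_n$ be $\mathcal G_n$-measurable. Suppose that $n^{-1}\sum_i\ell_i^2$ tends to a constant $v$ and $\max_i|\ell_i|/\sqrt n\to0$, both in probability. Then the conditional law of $n^{-1/2}\sum_i\ell_i\varepsilon_i$ given $\mathcal G_n$ converges weakly to $N(0,\sigma^2v)$, in probability.

\section*{Appendix B}

\textbf{Proof of Proposition~\ref{p:main}.} In this appendix $j$ and $k$ range over $2,\dots,p$.

\emph{Step 1: decomposition of the loss.} Put
\[
M=\sum_k\big\{\beta_k(w_1-w_{1k})-\beta_1\gamma_k(w_k-w_{1k})\big\}X_k .
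\]
The coefficient of $X_1^2$ in $T$ vanishes because $w_{11}=w_1$. Therefore $\nu^2T$ equals
\[
X_1M-\sum_{j,k}\gamma_j\beta_k(w_j-w_{jk})X_jX_k
\]
minus its conditional mean given $R$. Substitute $X_1=e+u$ and note that $\E(eM\mid R)=0$. This gives $\nu^2T=eM+Q$, where
\[
Q=\sum_{j,k}\gamma_j\big\{\beta_k(w_1-w_{1k}-w_j+w_{jk})-\beta_1\gamma_k(w_k-w_{1k})\big\}\overline{X_jX_k}.
\]
By (B), $\E(eMQ\mid R)=0$ and $\|eM\|^2=\tau\nu^2\|M\|^2$. Thus \eqref{e:loss} becomes
\begin{equation}\label{e:three}
L=\frac{\|U\|^2}{\nu^2}+\frac{\|M\|^2}{\sigma^2}+\frac{\|Q\|^2}{\tau\sigma^2\nu^2}.
\end{equation}

\emph{Step 2: reduction to a form in two variables.} The function $F_b$ is the squared norm of a linear function of $(y,z)$. Its minimum subject to $\sum y_k=r$ and $\sum z_k=t$ is therefore the squared distance from a linear function of $(r,t)$ to a fixed finite-dimensional subspace, namely the image of $\{\sum y_k=\sum z_k=0\}$. So the minimum is attained and is a quadratic form $m_{11}r^2+2m_{12}rt+m_{22}t^2$. Optimizing the signs of $r$ and $t$ gives
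\[
\Pi(x,s,b)=m_{11}x-2|m_{12}|\sqrt{xs}+m_{22}s .
\]

\emph{Step 3: the lower bound.} Let $\xi_1,\dots,\xi_{p-1}$ be an orthonormal basis of the linear span of $X_2,\dots,X_p$. Define
\[
y^{(i)}_k=\gamma_k\E(X_k\xi_i)/\nu,\qquad z^{(i)}_k=\beta_k\E(X_k\xi_i)/\sigma .
\]
Parseval's identity, applied conditionally on $R$, gives
\[
\|U\|^2/\nu^2+\|M\|^2/\sigma^2=\sum_iF_b(y^{(i)},z^{(i)}).
\]
The coordinate sums of $y^{(i)}$ and $z^{(i)}$ are $r_i=\E(u\xi_i)/\nu$ and $t_i=\E(h\xi_i)/\sigma$. Hence $\sum r_i^2=x$ and $\sum t_i^2=s$. By \eqref{e:three}, Step 2 and the Cauchy--Schwarz inequality,
\[
L\ge m_{11}x+2m_{12}\sum_ir_it_i+m_{22}s\ge\Pi(x,s,b).
\]

\emph{Step 4: sharpness.} Let $x,s>0$ and let $(y,z)$ attain $\Pi(x,s,b)$. Take a uniform random sign $\xi$ and standard normal variables $\zeta_2,\dots,\zeta_p,e,\varepsilon$, all independent. For $t>0$ set
\[
X_k=\xi+t\zeta_k,\qquad \gamma_k=y_k\sqrt{\frac{x}{x+t^2|y|^2}},\qquad \beta_k=z_k\sqrt{\frac{s}{s+t^2|z|^2}},
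\]
together with $X_1=\sum_k\gamma_kX_k+e$ and $\beta_1=b$. Then $\Sigma$ is nonsingular, and (A) and (B) hold with $\tau=\nu=\sigma=1$. Also $\|u\|^2=(\sum\gamma_k)^2+t^2|\gamma|^2=x$, and likewise $\|h\|^2=s$. So the model has exactly the prescribed three values.

As $t\to0$, every $X_k$ tends to $\xi$ in $L^4$, while $\gamma_k\to y_k$ and $\beta_k\to z_k$. Thus $\|U\|^2+\|M\|^2\to F_b(y,z)$. Since $\xi^2=1$, we have $\|\overline{X_jX_k}\|\to0$. The coefficients in $Q$ stay bounded, so $\|Q\|\to0$. By \eqref{e:three}, $L\to\Pi(x,s,b)$. The last assertion follows because AC is better exactly when $L<g$. \qed

\section*{Appendix C}

\textbf{Proof of Proposition~\ref{p:contrast}.} \emph{Lower bound.} Put $Z_j=a_jX_j$, $G_1=\sum_jZ_j$ and $G_2=-\sum_{k\notin A}Z_k$. Since $\cov(X_j,G_1)=c_j$, the variable $G_1$ is orthogonal to every $Z_j$ with $j\notin S$, and hence to $G_2$. Let
\[
\theta_j=\E(Z_jG_1)/\|G_1\|^2,\qquad \phi_j=\E(Z_jG_2)/\|G_2\|^2 ,
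\]
omitting $\phi$ if $G_2=0$. Then $\theta$ is supported on $S$ and sums to one, while $\sum_{A}\phi_j=1$ and $\sum_{A^c}\phi_j=-1$. Bessel's inequality, applied conditionally on $R$, gives
\[
\Big\|\sum_jw_jZ_j\Big\|^2\ge\|G_1\|^2\Big\|\sum_j\theta_jw_j\Big\|^2+\|G_2\|^2\Big\|\sum_j\phi_jw_j\Big\|^2\ge\omega\|G_1\|^2+\delta_A\|G_2\|^2 .
\]
Because $V_0(c)=\tau\sigma^2\|G_1\|^2$, the first term of \eqref{e:var} is already at least $V_0(c)(\omega+\delta_Ax_A)$.

\emph{Sharpness.} Choose $\theta$ with support exactly $S$ and sum one, such that $\|\sum\theta_jw_j\|^2$ is as close to $\omega$ as desired. Suppose first that $x_A>0$. Choose $\phi$ with $\sum_A\phi_j=1$, $\sum_{A^c}\phi_j=-1$ and $\|\sum\phi_jw_j\|^2=\delta_A$. Let $\mathcal N\subset\R^p$ be the subspace of vectors whose sums over $A$ and over $A^c$ both vanish. Take standard normal variables $\xi_1,\xi_2$ and a standard normal vector $\zeta$ on $\mathcal N$, all independent. For $t>0$ put
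\[
Z=\theta\xi_1+\sqrt{x_A}\,\phi\,\xi_2+t\zeta .
\]
The vectors $\theta,\phi$ and the subspace $\mathcal N$ span $\R^p$, so $\cov(Z)$ is nonsingular. Define $a_j=\theta_j/c_j$ for $j\in S$, $a_j=1$ otherwise, and $X_j=Z_j/a_j$. Then $a^TX=\xi_1$ and $\cov(X_j,a^TX)=c_j$, so indeed $a=\Sigma^{-1}c$. Also $G_2=\sqrt{x_A}\,\xi_2$, so the model has the prescribed $x_A$. Take $\beta=0$ and an independent normal error. Then $T=0$ and, as $t\to0$,
\[
V_{AC}(c)/V_0(c)=\Big\|\sum_j\theta_jw_j\Big\|^2+\delta_Ax_A+O(t^2).
\]

If $x_A=0$, define $Z_j=\theta_j\xi_1+t\zeta_j$ and $X_j=c_jZ_j/\theta_j$ for $j\in S$, with $\zeta$ standard normal on the zero-sum subspace of $\R^S$. Let the remaining predictors be independent standard normal variables. Then $a_j=\theta_j/c_j$ on $S$ and $a_j=0$ elsewhere, and the last display again holds.

The infimum over all models is therefore $\omega$, and $\omega\le\min_{j\in S}1/q_j\le1/\tq$. Equality throughout forces $q_j=\tq$ on $S$. Conversely, this condition gives $w_j=\tw$ on $S$, and so $\omega=1/\tq$. \qed

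\medskip\noindent\textbf{Proof of Proposition~\ref{p:thr}.} Take $c=\iota$ and $A=\{1\}$ above. Then $\omega=1/q_1$, $\delta_A=\delta$ and $x_A=x$, so $\inf L=\delta x$. Since all weights have mean one, any linear representation of $w_1$ by $w_2,\dots,w_p$ has coefficients summing to one. Hence $\delta=0$ exactly when $R_1$ is a linear combination of the other indicators. For $g>0$, the inequality $\delta x\ge g$ is equivalent to $\rho^2\ge g/(g+\delta)$. This proves (ii) and (iii).

In case (i), $g=0\le L$. A tie requires $U=0$. As $\Sigma$ is nonsingular, this means $\gamma_k(w_1-w_k)=0$ for every $k$, which is the stated condition. Conversely, under that condition every $j$ with $a_j\ne0$ has $w_j=w_{jk}=\tw$ for all $k$. So $U=T=0$. \qed

\section*{Appendix D}

\textbf{Proof of Proposition~\ref{p:gram}.} Here $\tau=1$. Let $\mathcal G_n$ be generated by the predictors, the indicators and $\hat\Sigma$. Let $\hat a^T$ be the first row of $\hat\Sigma^{-1}$, and let $n_j$ and $\hat\mu_j$ be the number and the mean of the observed values of $X_j$. Then
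\[
\check\beta_1=\frac1n\sum_i\ell_iY_i,\qquad \ell_i=\sum_j\hat a_j\frac n{n_j}R_{ji}(X_{ji}-\hat\mu_j).
\]
Thus $\sqrt n(\check\beta_1-\beta_1)=B_n+n^{-1/2}\sum_i\ell_i\varepsilon_i$, with $B_n$ measurable with respect to $\mathcal G_n$. Since $\hat a\to a$ in probability, $n^{-1}\sum\ell_i^2\to v=\|\sum_ja_jw_jX_j\|^2$ and $\max|\ell_i|=o_p(\sqrt n)$. By Appendix C, $\sigma^2v\ge V_0(1/q_1+\delta x)>0$.

By the conditional limit theorem, the conditional distribution function of $n^{-1/2}\sum\ell_i\varepsilon_i$ converges in probability to that of $N(0,\sigma^2v)$. The convergence is uniform because the limit is continuous. Among intervals of length $2t$, the centered one has the largest probability under this normal law. Apply this to $[-t-B_n,\,t-B_n]$ and take expectations. \qed

\section*{Appendix E}

\textbf{Proof of Proposition~\ref{p:special}.} (i) For nested events, $\E w_jw_k=\min(t_j,t_k)$. Norms of linear combinations are therefore unchanged if each $w_j$ is replaced by the indicator of $[0,t_j]$ in $L^2(0,\infty)$. Moreover, $w_{1k}=w_1$ if $t_k\le t_1$, and $w_{1k}=w_k$ otherwise.

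Let $y_-$ and $y_+$ be the sums of $y_k$ over $t_k\le t_1$ and over $t_k>t_1$, and define $z_+$ likewise. On $(t_1-d_-,t_1)$, the two functions whose norms appear in $F_b$ equal $y_-$ and $by_-$. On $(t_1,t_1+d_+)$ they equal $-y_+$ and $-z_+$. Hence
\[
F_b(y,z)\ge(1+b^2)d_-y_-^2+d_+(y_+^2+z_+^2),
\]
where a term is omitted if its index set is empty. Equality holds when $y$ and $z$ are supported on indices attaining $d_-$ and $d_+$. If $d_-=\infty$, the constraints force $y_+^2=x$ and $z_+^2=s$. Otherwise we may take $z_+=0$, and minimizing subject to $(y_-+y_+)^2=x$ gives the stated formula.

(ii) Put $v_j=w_j-1$. The variables $v_1$, $v_k$ and $v_1v_k$ ($k\ge2$) are mutually orthogonal, with squared norms $o_1$, $o_k$ and $o_1o_k$. Since $w_{1k}=w_1w_k$,
\[
w_1-w_k=v_1-v_k,\qquad w_1-w_{1k}=-v_k-v_1v_k,\qquad w_k-w_{1k}=-v_1-v_1v_k .
\]
With $r=\sum y_k$ and $t=\sum z_k$, it follows that
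\begin{align*}
F_b(y,z)&=(1+b^2)o_1r^2+\sum_ko_k\{y_k^2+z_k^2+o_1(z_k-by_k)^2\}\\
&\ge(1+b^2)o_1r^2+o_*\{r^2+t^2+o_1(t-br)^2\},
\end{align*}
by the Cauchy--Schwarz inequality. Equality holds when $y_k$ and $z_k$ are proportional to $1/o_k$. If some $o_k$ is zero, it holds when both are supported on that index. Optimizing over $r=\pm\sqrt x$ and $t=\pm\sqrt s$ completes the proof. \qed

\section*{Appendix F}

\textbf{Proof of Proposition~\ref{p:loewner}.} Rescaling the predictors does not affect the definiteness of $\Sigma\circ K$, so let $\Sigma$ be a correlation matrix. Its eigenvalues are at least $\lambda$ exactly when $\Sigma=\lambda I+(1-\lambda)C$ for some positive semidefinite $C$ with unit diagonal. In that case $\Sigma\circ K=C\circ K_\lambda$.

Suppose $K_\lambda\succeq tI$ with $t>0$. By Schur's theorem, the entrywise product of positive semidefinite matrices is positive semidefinite. So $C\circ K_\lambda\succeq t\,C\circ I=tI$. Conversely, take $C=J$, the matrix of ones. Then $\Sigma\circ K=K_\lambda$.

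For independent missingness with common rate $q$,
\[
K_\lambda=(q^{-p}-1)\{\lambda I+(1-\lambda)J\}-(q^{-1}-1)I .
\]
Its smallest eigenvalue is $\lambda(q^{-p}-1)-(q^{-1}-1)$, which gives the last assertion. \qed

\section*{Appendix G}

\textbf{Proof of Proposition~\ref{p:high}.} Here $\tau=1$, the indices $j,k$ range over $1,\dots,p$, and $\tw$ is the weight of the complete cases of $(X,H)$. Put $a=\Lambda^{-1}\iota$. The variable $a^T\eta$ has covariance $\iota$ with $X$ and zero with $H$. So the first column of the inverse covariance of $(X,H)$ is $(a,-\Gamma^Ta)$. It follows that $\|a^T\eta\|^2=a_1$, $V_0=\sigma^2a_1$ and $x=a_1\var(X_1)-1$, none of which depends on $n$. Nor does $\delta$, because repeating a weight does not change an affine hull.

\emph{Step 1: the complete cases.} Let $m$ be the number of complete rows, so $m/n\to\tq$. Let $\etab$ ($m\times p$) and $\epsb$ ($m\times1$) hold the values of $\eta$ and $\varepsilon$ on these rows. Let $P$ be the projection of $\R^m$ onto the orthogonal complement of the constant vector and the $d$ columns of $H$. With probability tending to one, $\tr P=m-d-1$.

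Condition on $H$ and the indicators. Then $\etab^TP\etab$ has mean $(\tr P)\Lambda$, and each entry has variance at most a constant times $\sum_{i,l}P_{il}^2\le m$. Also $\etab^TP\epsb$ has second moment $O(m)$. Finally, $\sum_lP_{il}^2\le1$ implies that the entries of $P\etab a$ have uniformly bounded fourth moments. Hence
\begin{equation}\label{e:quad}
\frac{\etab^TP\etab}m=(1-\alpha)\Lambda+o_p(1),\qquad \frac{\etab^TP\epsb}m=O_p(n^{-1/2}),\qquad \max_i|(P\etab a)_i|=O_p(n^{1/4}).
\end{equation}
Eliminating $H$ from the normal equations gives $\hat\beta_{CC}-\beta=(\etab^TP\etab)^{-1}\etab^TP\epsb$. The CC limit follows from \eqref{e:quad} and the conditional limit theorem.

\emph{Step 2: the fixed-dimension loss.} Assume $q_H=\tq$. Every weight involving $H$ is then $\tw$. Define
\begin{align*}
W&=\sum_ja_j(w_j-\tw)X_j,\\
T&=\sum_{j,k}a_j\beta_k(w_j-w_{jk})\overline{X_jX_k}+\sum_ja_j(w_j-\tw)\overline{X_jH^T\beta_H}.
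\end{align*}
For the regression on $(X,H)$, formula \eqref{e:var} reads $V_{AC}=\sigma^2\|\tw\,a^T\eta+W\|^2+\|T\|^2$. In particular, $L$ does not depend on $n$. Since $\E(X\,a^T\eta)=\iota$ and $\E\tw(w_1-\tw)=-g$, we have $\E(\tw\,a^T\eta\,W)=-ga_1$. Substituting $V_{AC}=V_0(1/q_1+L)$ yields
\begin{equation}\label{e:diff}
\sigma^2\|W\|^2+\|T\|^2=V_0(L+g).
\end{equation}

\emph{Step 3: proof of (i).} All sample covariances involving $H$ are the same under AC and CC. Let $D_x$ and $D_{xy}$ be the AC minus CC differences in the $(X,X)$ and $(X,Y)$ blocks. They have fixed dimension and are $O_p(n^{-1/2})$. Eliminating $H$ from the AC equations gives
\[
\hat\beta_{AC}-\beta=\big(\etab^TP\etab/m+D_x\big)^{-1}\big(\etab^TP\epsb/m+D_{xy}-D_x\beta\big).
\]
By \eqref{e:lin} and its CC analogue, $a^T(D_{xy}-D_x\beta)$ is the sample mean of $W\varepsilon+T$, up to $o_p(n^{-1/2})$. Together with \eqref{e:quad}, this gives
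\begin{equation}\label{e:exp}
(1-\alpha)\sqrt n(\hat\beta_{1,AC}-\beta_1)=\frac1{\sqrt n}\sum_i\ell_i\varepsilon_i+\frac1{\sqrt n}\sum_iT_i+o_p(1).
\end{equation}
Here $\ell_i=W_i+(n/m)(P\etab a)_i$ on complete rows, and $\ell_i=W_i$ on the others.

On complete rows $W=f^TX$, with $f_j=a_j(1/q_j-1/\tq)$. Note that $f^T\Lambda a=f_1=-ga_1$. Because $P$ annihilates the columns of $H$,
\begin{align*}
\frac1n\sum_i\ell_i^2&=\frac1n\sum_iW_i^2+\frac2mf^T\etab^TP\etab a+\frac n{m^2}a^T\etab^TP\etab a\\
&\to\|W\|^2-2(1-\alpha)ga_1+(1-\alpha)a_1/\tq
\end{align*}
in probability. Also $\max|\ell_i|=o_p(\sqrt n)$.

Let $\mathcal G_n$ be generated by all predictors and indicators. The conditional limit theorem applies to the first sum in \eqref{e:exp}. The second sum is $\mathcal G_n$-measurable and converges in law to $N(0,\|T\|^2)$. Conditioning in the characteristic function shows that the two limits are independent. By \eqref{e:diff},
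\[
(1-\alpha)^2V^\alpha_{AC}=V_0\big\{L+g-2(1-\alpha)g+(1-\alpha)/\tq\big\},
\]
which is the stated formula.

Proposition~\ref{p:thr} gives $L\ge\delta x$. To approach equality, take one of its normal models with a one-dimensional $H$. Then enlarge $H$ by independent standard normal coordinates with zero coefficients. This proves (i).

\emph{Step 4: proof of (ii).} Work on the $n_H$ rows where $H$ is observed, and let $\mathbf y$ be the centered response there. Let $\mathbf x_j$ contain the values of $X_j$, centered over the $n_{jH}$ of these rows where $X_j$ is observed, and zeros elsewhere. Let $P_H$ project onto the centered columns of $H$. After $H$ is eliminated, the AC equations have matrix entries and right-hand side
\[
s_{jk}^{AC}-\frac{n_H}{n_{jH}n_{kH}}\mathbf x_j^TP_H\mathbf x_k
\qquad\text{and}\qquad
s_{jy}^{AC}-\frac1{n_{jH}}\mathbf x_j^TP_H\mathbf y .
\]
Given the indicators, the range of $P_H$ is a uniformly distributed $d$-dimensional subspace of the zero-sum vectors, independent of the $\mathbf x_j$ and $\mathbf y$. For a zero-sum unit vector $\mathbf v$, the variable $\mathbf v^TP_H\mathbf v$ has the $\mathrm{Beta}\{d/2,(n_H-1-d)/2\}$ law. Its mean tends to $\alpha\tq/q_H$ and its variance is $O(1/n_H)$.

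We also have $\mathbf x_j^T\mathbf x_k/n\to q_{jH}\mathbf 1\{j=k\}$ and $\mathbf x_j^T\mathbf y/n\to q_{jH}\beta_j$. By polarization, the matrix converges in probability to the positive diagonal matrix with entries $1-\alpha\tq/q_{jH}$. The right-hand side converges to $(1-\alpha\tq/q_H)\beta$. This gives the stated limit. Finally, $q_H>\tq$ implies $q_{jH}<q_H$ for some $j$. \qed

\section*{REFERENCES}
\begin{description}\small
\item Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018), ``Alternative Asymptotics and the Partially Linear Model with Many Regressors,'' \emph{Econometric Theory}, 34, 277--301.
\item Glasser, M. (1964), ``Linear Regression Analysis with Missing Observations among the Independent Variables,'' \emph{Journal of the American Statistical Association}, 59, 834--844.
\item Haitovsky, Y. (1968), ``Missing Data in Regression Analysis,'' \emph{Journal of the Royal Statistical Society, Series B}, 30, 67--82.
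\item Kim, J.-O., and Curry, J. (1977), ``The Treatment of Missing Data in Multivariate Analysis,'' \emph{Sociological Methods \& Research}, 6, 215--240.
\item Little, R. J. A. (1992), ``Regression with Missing X's: A Review,'' \emph{Journal of the American Statistical Association}, 87, 1227--1237.
\item Loh, P.-L., and Wainwright, M. J. (2012), ``High-Dimensional Regression with Noisy and Missing Data: Provable Guarantees with Nonconvexity,'' \emph{The Annals of Statistics}, 40, 1637--1664.
\item Risebrow, B. M., and Berrett, T. B. (2026), ``Semi-Supervised Linear Regression with Missing Covariates,'' arXiv:2602.13729.
\item Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), ``Estimation of Regression Coefficients When Some Regressors Are Not Always Observed,'' \emph{Journal of the American Statistical Association}, 89, 846--866.
\item Romero-Madro\~nal, M., Jim\'enez-Gamero, M. D., and Milo\v{s}evi\'c, B. (2026), ``Hypothesis Testing for Estimable Parameters with Missing Data: Available Cases or Complete Cases?'' arXiv:2611.14660.
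\item Tarpey, T., Ogden, R. T., Petkova, E., and Christensen, R. (2014), ``A Paradoxical Result in Estimating Regression Coefficients,'' \emph{The American Statistician}, 68, 271--276.
\item Van Praag, B. M. S., Dijkstra, T. K., and Van Velzen, J. (1985), ``Least-Squares Theory Based on General Distributional Assumptions with an Application to the Incomplete Observations Problem,'' \emph{Psychometrika}, 50, 25--36.
\item Wang, Y., Wang, J., Balakrishnan, S., and Singh, A. (2019), ``Rate Optimal Estimation and Confidence Intervals for High-Dimensional Regression with Missing Covariates,'' \emph{Journal of Multivariate Analysis}, 174, 104526.
\item Xu, T., Chen, K., and Li, G. (2022), ``The More Data, the Better? Demystifying Deletion-Based Methods in Linear Regression with Missing Data,'' \emph{Statistics and Its Interface}, 15, 515--526. Proposition and table numbers refer to arXiv:2010.13332.
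\end{description}

\end{document}
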